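# Estimator-free distance-based source seeking: exact stability conditions in discrete time

Claude

*Autonomous unpublished manuscript*

*Abstract*— Adaptive schemes for reaching a source from distance measurements combine feedback toward an estimate of the source with a periodic dither scaled by the measured distance. We ask what the dither does on its own. In continuous time, in dimension at least two, it cannot stabilize the source. In discrete time it can. For a static source and exact measurements we determine all periodic dithers that give local exponential stability: they correspond one-to-one to closed polygons not contained in a hyperplane. The proof uses a contraction property in hyperbolic space and needs no small parameter. For spanning antiperiodic dithers of period $N\ge6$, any step amplitude below $2\sin(\pi/N)$ is stabilizing, and this bound is sharp in dimension at least two. If the dither traces a polygon inscribed in a sphere and the input stays within the speed limit, convergence is global exactly when the radius is at most one. In contrast, the least-square loop of Nguyen and Xie cannot converge exponentially unless its estimate becomes exact in finite time.

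## I. INTRODUCTION

A robot that measures only its distance to a source must move in order to learn where the source is, and must stop in order to dock with it. Fidan, Dasgupta and Anderson [2] reconciled these demands by adding to an estimate-based feedback a dither that fades with the distance. Nguyen and Xie [1] carried this design to discrete time, with input saturation and a recursive least-square estimator. They proved boundedness and left convergence open. Asymptotic convergence of a related scheme was later obtained through LaSalle's principle [3]. An estimator also underlies the circumnavigation law of [4].

In [1]–[3] the dither serves the estimator, and the position loop treats it as a disturbance to be dominated. This paper asks what happens to the law of [1] when the estimator and the feedback are deleted. The remaining agent reads its distance, takes a step of the corresponding size in a prescribed direction, and forgets the reading. It needs a clock and a fixed frame, but no odometry. We obtain the following answers.

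- A dither makes the source locally exponentially stable if and only if it is generated by a closed polygon through an explicit formula (Theorem 1).
- For antiperiodic dithers we find the sharp amplitude bound (Theorem 2). A companion criterion shows that the dither simulated in [1] is locally stabilizing by itself.
- For dithers inscribed in a sphere, with the input kept within the speed limit, we give a necessary and sufficient condition for global convergence (Theorem 3).
- With linear gain and no saturation, an explicit dither contracts the distance at a rate of order $1/n$ per step in $\mathbb R^n$. This order is optimal for its amplitude (Theorem 4).
- The estimator of [1] slows the final approach. It also raises the error under a small constant drift $\nu$ from $O(\|\nu\|)$, near the source, to at least order $\|\nu\|^{1/3}$ (Theorems 5 and 6).

The closest earlier work is that of Feiling, Belabbas and Ebenbauer [5] on optimization by non-commuting maps. Their expansion [5, eq. (10)] already contains the second-order term that drives our agent when steps are small. For general smooth costs they prove semi-global practical convergence with a sufficiently small constant step, and asymptotic convergence with decreasing steps. They also report observing exact convergence when the gains vanish at the minimum. Continuous-time extremum seeking attains exponential convergence with other control laws and a sufficiently fast dither [6], [7]. We restrict attention to distance measurements and obtain conditions that are exact at finite step size. To our knowledge these are new.

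Our method has a continuous-time ancestor. The direction of a solution of $\dot x=\|x\|\sigma(t)$ obeys the bicycle equation, whose flow acts by isometries of hyperbolic space [8], [9]. We show that sampling turns these isometries into nonexpansive maps, with an explicit loss at every step size.

Section II describes the system, and Section III analyzes its stability. Section IV compares it with the least-square loop for static and moving targets. Section V concludes.

## II. PROPOSED SYSTEM

### A. Dynamics model of the agent

The agent's position $p_k\in\mathbb R^n$ satisfies

$$p_{k+1}=p_k+\tau\,\eta(u_k,v_M),\tag{1}$$

where $\tau$ is the sampling period and $\eta(\cdot,v_M)$ is the radial projection onto the ball of radius $v_M$. The source $q$ is static except in Section IV-B. We write $x_k=p_k-q$. The agent measures $d_k=\|x_k\|$ exactly.

### B. Control law

The law of [1] is

$$u_k=-\beta(p_k-\hat q_k)+f(d_k)\sigma_k,\tag{2}$$

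where $\beta>0$ and $\hat q_k$ estimates $q$. The *estimator-free law* is (2) with $\beta=0$.

**Definition II.1.** A *gain* is a continuous, bounded, strictly increasing function $f\colon[0,\infty)\to[0,\infty)$. It is *admissible* if $f(0)=0$, $f'(0)=1$ and $f(d)<d$ for $d>0$.

Gains are admissible unless stated otherwise. The choice $f(d)=(1-e^{-\kappa d})/\kappa$ of [1] is an example.

**Definition II.2.** A *dither* is an $N$-periodic sequence $\sigma_k$ that spans $\mathbb R^n$. We put $s_k=\tau\sigma_k$ and $\sigma_M=\max_k\|\sigma_k\|$. The dither is

- *antiperiodic* if $N$ is even and $s_{k+N/2}=-s_k$;
- *inscribed with radius $R$* if $s_k=w_{k+1}-w_k$ for an $N$-periodic sequence with $\|w_k\|=R$;
- *stabilizing* if $q$ is locally exponentially stable under the estimator-free law.

**Remark 1.** Sampling is essential. Let $n\ge2$ and let $f$ be smooth. The flow of $\dot x=f(\|x\|)\sigma(t)$ preserves the measure $dx/f(\|x\|)$, because $\sigma(t)$ is divergence-free. This measure is finite on balls centered at the origin. Hence no such ball is carried into a smaller one, and the origin is not asymptotically stable.

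### C. Auxiliary systems

Near the source the saturation is inactive and $f(d)=d+o(d)$. With $a=1-\tau\beta$ and no estimation error, the leading part of the loop is

$$x_{k+1}=ax_k+\|x_k\|s_k.\tag{3}$$

The estimator-free case is

$$x_{k+1}=x_k+\|x_k\|s_k.\tag{4}$$

We compare (4) with the *lifted system*

$$y_{k+1}=y_k+\langle y_k\rangle s_k,\qquad \langle y\rangle\triangleq\sqrt{1+\|y\|^2}.\tag{5}$$

It describes the same agent when the source hovers at unit height above $\mathbb R^n$. Let $T$ and $\hat T$ be the maps from time $0$ to time $N$ of (4) and (5). The map $T$ is Lipschitz and positively homogeneous. We abbreviate "globally exponentially stable" to GES.

## III. STABILITY

### A. Characterization of the stabilizing dithers

**Theorem 1.** *For any dither the following are equivalent.*

i. *The dither is stabilizing.*

ii. *System (4) is GES.*

iii. *There are no $\xi\ne0$ and $\lambda\ge1$ with $T\xi=\lambda\xi$.*

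iv. *There is an $N$-periodic sequence $y_k$ such that*

$$\tau\sigma_k=\frac{y_{k+1}-y_k}{\sqrt{1+\|y_k\|^2}}.\tag{6}$$

*In that case $y_k$ is unique and attracts every solution of (5).*

The vectors (6) span $\mathbb R^n$ exactly when the $y_k$ lie in no affine hyperplane. Thus (6) is a bijection from such $N$-periodic sequences onto the stabilizing dithers. There is no restriction on their size.

The proof uses four lemmas and the two functions

$$V(x,y)=\|x\|\langle y\rangle-x^\top y,\qquad \cosh H(y',y)=\langle y'\rangle\langle y\rangle-y'^\top y.$$

Here $H$ is the distance of hyperbolic $n$-space in the hyperboloid model. Since $(\langle y\rangle-\|y\|)(\langle y\rangle+\|y\|)=1$, we have

$$\frac{\|x\|}{2\langle y\rangle}\le V(x,y)\le2\langle y\rangle\|x\|.\tag{7}$$

**Lemma 1.** *Let $h\ge0$ and $x_{k+1}=x_k+r_ks_k$, where $r_k=\sqrt{h^2+\|x_k\|^2}$. Let $y_k$ solve (5), and put $\alpha_k=\langle y_k\rangle$ and $E_k=r_k\alpha_k-x_k^\top y_k$. Whenever $r_k>0$,*

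$$E_{k+1}=E_k-\frac{r_k\alpha_k}{2}\left(\frac{r_{k+1}}{r_k}-\frac{\alpha_{k+1}}{\alpha_k}\right)^2.\tag{8}$$

*Proof.* The vectors $A=(x_k,h)/r_k$ and $B=(y_k,1)/\alpha_k$ of $\mathbb R^{n+1}$ have unit length. Their translates $A'=A+(s_k,0)$ and $B'=B+(s_k,0)$ equal $(x_{k+1},h)/r_k$ and $(y_{k+1},1)/\alpha_k$. As $A'-B'=A-B$,

$$2\left(\|A'\|\|B'\|-A'^\top B'\right)=2\left(1-A^\top B\right)-\left(\|A'\|-\|B'\|\right)^2.$$

Multiply by $r_k\alpha_k/2$ and add $h$ to both sides. ∎

The case $h=0$ shows that $V$ does not increase along (4) and (5). The case $h=1$ shows that every step of (5) is nonexpansive for $H$. Over a full period both statements become strict.

**Lemma 2.** *If $x\neq0$, then $V(Tx,\hat Ty)<V(x,y)$. If $y'\ne y$, then $H(\hat Ty',\hat Ty)<H(y',y)$.*

*Proof.* Apply Lemma 1 with $(h,x_0)=(0,x)$ or $(1,y')$. The case $Tx=0$ is trivial, so we may assume that all $r_k$ are positive.

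Suppose $E_N=E_0$. By (8), the ratio $\rho=r_k/\alpha_k>0$ is constant for $0\le k\le N$. Then $c=x_k-\rho y_k$ is constant too. The equation $r_k^2=\rho^2\alpha_k^2$ reads

$$h^2+\|c\|^2+2\rho\,c^\top y_k=\rho^2.$$

Subtracting consecutive equations gives $c^\top s_k=0$ for all $k$. Hence $c=0$ and $\rho=h$. For $h=0$ this is impossible, and for $h=1$ it gives $y'=y$. ∎

The next lemma follows the pattern of the Wolff–Denjoy theorem for nonexpansive maps [10].

**Lemma 3.** *Let $S$ and $\hat S$ be the maps from time $0$ to time $m$ of (4) and (5), or the negatives of both. Suppose $\hat S$ has no fixed point. Then $S\xi=\lambda\xi$ for some unit vector $\xi$ and some $\lambda\ge1$. Moreover, for each $\mu>\lambda$ there is $C$ such that $\|S^jx\|\le C\mu^j\|x\|$ for all $x$ and $j$.*

*Proof.* For $t>0$, Brouwer's theorem gives a fixed point $z_t$ of $z\mapsto\eta(\hat Sz,t)$. It is not fixed by $\hat S$, so $\|z_t\|=t$ and $\hat Sz_t=\lambda_tz_t$ with $\lambda_t>1$.

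The difference $\hat S-S$ is bounded, since the steps are Lipschitz and $0\le\langle y\rangle-\|y\|\le1$. Therefore $S(z_t/t)-\lambda_tz_t/t\to0$ as $t\to\infty$. In particular $\lambda_t$ stays bounded. A subsequence of $(z_t/t,\lambda_t)$ converges to the required pair $(\xi,\lambda)$.

Now fix $t$ with $\lambda_t<\mu$. We have

$$H(z_t,\hat Sz_t)=\operatorname{arsinh}(\lambda_tt)-\operatorname{arsinh}t\le\log\lambda_t.$$

Changing both signs preserves $H$ and $V$, so Lemma 1 applies to $S$ and $\hat S$. Nonexpansiveness and the triangle inequality give $H(0,\hat S^jz_t)\le H(0,z_t)+j\log\lambda_t$. Taking hyperbolic cosines yields $\langle\hat S^jz_t\rangle\le\lambda_t^j\langle z_t\rangle$. By (7) and the monotonicity of $V$,

$$\|S^jx\|\le2\langle\hat S^jz_t\rangle V(x,z_t)\le4\langle z_t\rangle^2\lambda_t^j\|x\|.\qquad∎$$

The last lemma is a standard robustness estimate.

**Lemma 4.** *Suppose (3) is GES, and let $x_{k+1}=ax_k+f(\|x_k\|)s_k+g_k$. There are $L$ and $C$ such that, if $\|x_0\|$ and $\sup_k\|g_k\|$ are small enough, then*

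$$\|x_{(j+1)L}\|\le\tfrac12\|x_{jL}\|+C\bar g_j,\qquad \|x_{jL+i}\|\le C(\|x_{jL}\|+\bar g_j)$$

*for all $j\ge0$ and $0\le i<L$. Here $\bar g_j=\max_{0\le i<L}\|g_{jL+i}\|$.*

*Proof.* Choose a multiple $L$ of $N$ over which (3) shrinks norms by a factor of at least four. The steps of (3) are Lipschitz and $f(d)-d=o(d)$. So, over one block with small data, the two systems differ by at most $o(\|x_{jL}\|)+C\bar g_j$. This gives both bounds, and the first keeps the state small by induction. ∎

*Proof of Theorem 1.*

(i)⇒(ii). Start the estimator-free loop at $\epsilon x_0$ and divide the solution by $\epsilon$. At each fixed time this tends to the solution of (4) as $\epsilon\downarrow0$. The exponential bound passes to the limit.

(ii)⇒(i). Use Lemma 4 with $a=1$ and $g_k=0$. The state stays small, so the saturation is inactive.

(ii)⇒(iii). Otherwise $T^j\xi=\lambda^j\xi$ would not tend to zero.

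(iii)⇒(iv). By Lemma 3, $\hat T$ has a fixed point.

(iv)⇒(ii). Lemma 2 gives $V(Tx,y_0)<V(x,y_0)$ on the unit sphere. By compactness and homogeneity, $V(Tx,y_0)\le\vartheta V(x,y_0)$ for all $x$ and some $\vartheta<1$. Now apply (7).

For the last claim, take any $y'$. The distances $H(\hat T^jy',y_0)$ are nonincreasing, so the orbit is bounded. Every limit point $z$ satisfies $H(\hat Tz,y_0)=H(z,y_0)$, and Lemma 2 forces $z=y_0$. This proves attraction and uniqueness. ∎

### B. The sharp amplitude bound

We allow $a<1$ here, so that the result also applies to the loop with the estimator.

**Theorem 2.** *Let the dither be antiperiodic and let $\omega=2\pi/N$. Assume $0<a\le1$ and $2a\cos\omega\ge1$.*

i. *System (3) is GES if*

$$\tau\sigma_M<\sqrt{(1-a)^2+4a\sin^2(\pi/N)}.\tag{9}$$

*In particular, for $N\ge6$ the dither is stabilizing if $\tau\sigma_M<2\sin(\pi/N)$.*

ii. *For $2\le n\le N/2$, the right side of (9) cannot be increased.*

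iii. *The dither is also stabilizing if $\tau\sigma_M<1$ and $\sum_{k=0}^{N-1}\arcsin\|s_k\|<2\pi$.*

*Proof.* Suppose that (3) is not GES, and put $m=N/2$. Let $S$ and $\hat S$ be the negatives of the $m$-step maps of (4) and (5) for the steps $s_k/a$. By antiperiodicity, $S^2$ and $\hat S^2$ are the corresponding period maps. The period map of (3) is $a^NS^2$.

By Theorem 1, $\hat S$ has no fixed point. Lemma 3 gives $S\xi=\lambda\xi$, and its growth bound forces $a^m\lambda\ge1$. The solution of (3) from $\xi$ thus reaches $x_m=-a^m\lambda\xi$, and does not vanish on the way.

Let $\ell_k=\log(\|x_{k+1}\|/\|x_k\|)$, and let $\theta_k\in[0,\pi]$ be the angle between $x_k$ and $x_{k+1}$. Then

$$\sum_{k=0}^{m-1}\ell_k\ge0,\qquad\sum_{k=0}^{m-1}\theta_k\ge\pi.\tag{10}$$

For i and iii it remains to contradict (10).

i. Put $b=\tau\sigma_M$. Condition (9) says $b^2<1+a^2-2a\cos\omega$, which implies $b<a$. The inequality $\|x_{k+1}-ax_k\|\le b\|x_k\|$ is equivalent to $\Phi(\ell_k,\theta_k)\le0$, where

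$$\Phi(\ell,\theta)=e^\ell+(a^2-b^2)e^{-\ell}-2a\cos\theta.$$

This forces $\theta_k<\pi/2$. On $\mathbb R\times[0,\pi/2]$ the function $\Phi$ is convex. It increases in $\theta$, and it increases in $\ell$ for $\ell\ge0$. Jensen's inequality and (10) give $\Phi(0,\omega)\le0$, contrary to (9).

ii. Choose unit vectors $\xi_k$ that span $\mathbb R^n$, satisfy $\xi_{k+m}=-\xi_k$, and are arbitrarily close to the successive vertices of a planar regular $N$-gon. This is possible because $m\ge n\ge2$. Put $s_k=\xi_{k+1}-a\xi_k$.

If $c$ is orthogonal to all $s_k$, then $-c^\top\xi_k=c^\top\xi_{k+m}=a^mc^\top\xi_k$ for all $k$, so $c=0$. Thus $s_k$ defines an antiperiodic dither. Its amplitude is arbitrarily close to $|e^{\mathrm i\omega}-a|$, the right side of (9). Yet $x_k=\xi_k$ is a periodic solution of (3).

iii. Take $a=1$. Then $x_{k+1}$ lies in the ball of radius $\|s_k\|\|x_k\|$ about $x_k$, so $\theta_k\le\arcsin\|s_k\|$. These bounds sum to less than $\pi$ over half a period, contrary to (10). ∎

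Part iii is a discrete counterpart of a length estimate for bicycle tracks [11]. Condition (9) does not depend on how well the dither spans, which gives robustness to poor calibration.

**Corollary 1.** *Let the dither be antiperiodic, with $N\ge6$ and $\tau\sigma_M<2\sin(\pi/N)$. Let $A$ have full column rank and $\|A\|\le1$, and let $p^*$ minimize $\|Ap-g\|$. Then every solution of*

$$p_{k+1}=p_k+\|Ap_k-g\|\,s_k$$

*satisfies $\frac12(p_k+p_{k+N/2})\to p^*$. If $Ap^*=g$, then $p_k\to p^*$ exponentially.*

*Proof.* Put $B=(A^\top A)^{1/2}$, $h=\|Ap^*-g\|$ and $z_k=B(p_k-p^*)$. Then $z_{k+1}=z_k+\sqrt{h^2+\|z_k\|^2}\,Bs_k$, and the steps $Bs_k$ satisfy Theorem 2.i. This settles $h=0$.

For $h>0$, Theorem 1 shows that $z_k/h$ approaches the unique periodic solution $y_k$ of the lifted system. Since $-y_{k+N/2}$ is also a periodic solution, $y_k+y_{k+N/2}=0$. ∎

One amplitude bound therefore serves all condition numbers. The corollary covers, for example, an unsaturated ground robot with linear gain seeking the point below a beacon of unknown height.

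### C. Global convergence with bounded input

**Theorem 3.** *Let the dither be inscribed with radius $R$. Let $f$ be any gain, not necessarily admissible, with $\sigma_M\sup f\le v_M$. The estimator-free law has the following properties.*

i. *From every initial position, $p_k$ is bounded and $p_k-f(d_k)w_k\to q$.*

ii. *If $f$ is admissible, then $p_k\to q$ from every initial position if and only if $R\le1$. For $R<1$ the dither is also stabilizing.*

*Proof.*

i. The input never exceeds $v_M$, so $x_{k+1}=x_k+f(d_k)s_k$. If some $f(d_k)$ vanishes, the agent is at $q$ and stays there. Assume otherwise, and define

$$G(r)=\int_1^r\frac{t\,dt}{f(t)},\qquad W_k=G(d_k)-w_k^\top x_k.$$

Since $(w_k+w_{k+1})^\top s_k=0$,

$$w_{k+1}^\top x_{k+1}-w_k^\top x_k=\tfrac12s_k^\top(x_k+x_{k+1})=\frac{d_{k+1}^2-d_k^2}{2f(d_k)}.$$

As $f$ is increasing, it follows that

$$W_k-W_{k+1}=\int_{d_k}^{d_{k+1}}t\left(\frac1{f(d_k)}-\frac1{f(t)}\right)dt\ge0.\tag{11}$$

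The function $G$ grows at least quadratically, so $x_k$ is bounded. If $W_k\to-\infty$, then $G(d_k)\to-\infty$. This requires $d_k\to0$ and $f(0)=0$, and the claim follows.

Otherwise (11) tends to zero, and we claim that $d_{k+1}-d_k\to0$. If not, some fixed interval $[r_1,r_2]$ with $0<r_1<r_2$ lies between $d_k$ and $d_{k+1}$ infinitely often. At those times (11) is at least

$$\min_{i=1,2}\int_{r_1}^{r_2}t\left|\frac1{f(r_i)}-\frac1{f(t)}\right|dt>0,$$

which is a contradiction.

Let $(z_0,\dots,z_N)$ be any limit point of $(x_{jN},\dots,x_{jN+N})$. All $z_i$ have the same norm $d$, and $z_{i+1}=z_i+f(d)s_i$. Hence $z_i=c+f(d)w_i$ for a fixed vector $c$. If $f(d)=0$, then $d=0$ and $c=0$. If $f(d)>0$, equality of the norms makes $c^\top w_i$ constant, so again $c=0$. Thus $x_k-f(d_k)w_k\to0$.

ii. By i, every limit point $d$ of $d_k$ solves $d=Rf(d)$. For $R\le1$ the only solution is zero. For $R>1$ there is a solution $d^*>0$, because $f'(0)=1$ and $f$ is bounded. Then $x_k=f(d^*)w_k$ is a nonzero periodic orbit. For $R<1$, the sequence $y_k=w_k/\sqrt{1-R^2}$ satisfies (6). ∎

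**Remark 2.** Part i uses only the reading $f(d_k)$. The agent therefore localizes the source exactly in the limit, even when the dependence of its signal on distance is unknown.

**Remark 3.** Antiperiodicity in Theorem 2 cannot be weakened to zero mean. For $n\ge2$, an arbitrarily small cap of the unit sphere contains affinely spanning points $w_k$. The steps $s_k=w_{k+1}-w_k$ have zero mean and small amplitude, but $x_k=w_k$ is a periodic solution of (4).

### D. Rate of convergence

**Theorem 4.** *Let $w_k$ cycle through $\frac14e_1,-\frac14e_1,\dots,\frac14e_n,-\frac14e_n$, and let $s_k=w_{k+1}-w_k$. Then $\|s_k\|\le\frac12$, and the solutions of (4) satisfy*

$$d_k\le\tfrac53\left(\tfrac{16}{17}\right)^{\lfloor k/(2n)\rfloor}d_0.$$

*Conversely, for any sequence with $\|s_k\|\le\frac12$, the solutions of (4) satisfy $\max_{d_0=1}d_k\ge2^{-k/n}$.*

*Proof.* Let $x_0\neq0$, so that every $d_k$ is positive. Put

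$$U_k=d_k-w_k^\top x_k,\qquad \delta_k=d_{k+1}-d_k,\qquad c_k=x_k-d_kw_k.$$

Then $\frac34d_k\le U_k\le\frac54d_k$. Lemma 1 with $y_k=4w_k/\sqrt{15}$ gives $U_{k+1}=U_k-\delta_k^2/(2d_k)$. From $x_{k+1}=c_k+d_kw_{k+1}$ we obtain

$$c_{k+1}=c_k-\delta_kw_{k+1},\qquad 2d_k\,c_k^\top s_k=\delta_k(d_k+d_{k+1}).\tag{12}$$

As $d_{k+1}\le\frac32d_k$, the second relation gives $|c_k^\top s_k|\le\frac54|\delta_k|$. Now $s_{2i-2}=-\frac12e_i$. Up to time $2i-2$, the $i$th coordinate of $c_k$ can change only in the last step. With the convention $\delta_{-1}=0$, this gives

$$|e_i^\top c_0|\le\tfrac52|\delta_{2i-2}|+\tfrac14|\delta_{2i-3}|.$$

By the Cauchy–Schwarz inequality, $\|c_0\|^2\le\frac{101}{16}\sum_{k=0}^{2n-1}\delta_k^2$. Also $U_0=c_0^\top x_0/d_0\le\|c_0\|$ and $d_k\le\frac43U_0$. Therefore

$$U_0-U_{2n}\ge\frac{3}{8U_0}\cdot\frac{16}{101}U_0^2\ge\frac{U_0}{17}.$$

Iterating over periods proves the upper bound.

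For the converse, each step of (4) is injective. Away from the origin its Jacobian determinant is $1+s_k^\top x/\|x\|\ge\frac12$. After $k$ steps the unit ball retains at least the fraction $2^{-k}$ of its volume. Its image thus contains a point of norm at least $2^{-k/n}$, and homogeneity finishes the proof. ∎

The first relation in (12) has the form of the residual-feedback update of [12]. Here the previous reading is stored in the agent's position.

## IV. COMPARISON WITH THE LEAST-SQUARE LOOP

We now restore the feedback in (2), with $0<\tau\beta<1$. Writing $\phi_k=p_k-p_{k-1}$, the estimator of [1] is

$$\hat q_k=\hat q_{k-1}+\Gamma_k\phi_k\varepsilon_k,\qquad \varepsilon_k=\phi_k^\top(p_{k-1}-\hat q_{k-1})+\tfrac12\left(\|\phi_k\|^2-d_k^2+d_{k-1}^2\right).\tag{13}$$

The matrix $\Gamma_k$ is $(\Gamma_{k-1}^{-1}+\phi_k\phi_k^\top)^{-1}$, reset to $\Gamma_0$ whenever its least eigenvalue falls below a threshold. We take $\Gamma_0=\gamma_1I$ with $\gamma_1(\tau v_M)^2<2$. Thus $0<\Gamma_k\le\gamma_1I$.

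### A. Static target

Put $\tilde q_k=\hat q_k-q$, so that $\varepsilon_k=-\phi_k^\top\tilde q_{k-1}$. Under the above assumptions, [1, Theorem 1] states that $\|\tilde q_k\|\le\|\tilde q_0\|$ and $\varepsilon_k\to0$.

**Theorem 5.** *The loop (1), (2), (13) has the following properties.*

i. *Either $\hat q_k=q$ for some $k$, or $\sum_kd_k^2=\infty$. If $\gamma_1(\tau v_M)^2<1$, the first alternative requires $\hat q_0=q$.*

ii. *If the dither has zero mean, then $\hat q_k\to q$ from every initial condition. If also $\sigma_M<\beta$, then $p_k\to q$.*

iii. *If the hypotheses of Theorem 2.i hold with $a=1-\tau\beta$, then $(p,\hat q)=(q,q)$ is locally asymptotically stable.*

*Proof.*

i. Suppose $\sum d_k^2<\infty$. Then $\sum\|\phi_k\|^2<\infty$, so the saturation is eventually inactive. For large $k$,

$$\tau\beta\tilde q_k=\phi_{k+1}+\tau\beta x_k-f(d_k)s_k\to0.$$

On the other hand, $\|\tilde q_k\|\ge(1-\gamma_1\|\phi_k\|^2)\|\tilde q_{k-1}\|$. A tail of the product of these factors converges to a positive number. Hence $\tilde q_k=0$ for large $k$. If $\gamma_1(\tau v_M)^2<1$, every factor is positive, so $\tilde q_0=0$.

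ii. We use an invariance argument in the spirit of [3]. Write $x_{k+1}=x_k+\tau t_ku_k$, where $t_k\in(0,1]$ is the saturation factor. Then $x_{k+1}$ is a convex combination of $x_k$ and the bounded vector $\tilde q_k+f(d_k)\sigma_k/\beta$. So $x_k$ is bounded and $t_k\ge t_*>0$. Also $\tilde q_k-\tilde q_{k-1}\to0$.

Let $(e,z_0,\dots,z_N)$ be a limit point of $(\tilde q_{jN},x_{jN},\dots,x_{jN+N})$. Since $\varepsilon_k\to0$, the number $e^\top z_i$ is independent of $i$, and

$$f(\|z_i\|)\,e^\top\sigma_i=\beta\left(e^\top z_i-\|e\|^2\right),\qquad0\le i<N.$$

The numbers $e^\top\sigma_i$ sum to zero, so the constant right side must vanish. If $e\ne0$, then every $z_i$ is nonzero, and $e$ is orthogonal to every $\sigma_i$. This is impossible. Hence $\tilde q_k\to0$.

If $\sigma_M<\beta$, then $d_{k+1}\le(1-\tau t_*(\beta-\sigma_M))d_k+\tau\beta\|\tilde q_k\|$, so $d_k\to0$.

iii. Apply Lemma 4 with $g_k=\tau\beta\tilde q_k$, using $\|\tilde q_k\|\le\|\tilde q_0\|$ and part ii. The states stay small, so the saturation is inactive. ∎

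Part ii gives the convergence anticipated in [1] for zero-mean dithers. Under its hypotheses, part iii locally relaxes the domination condition $\sigma_M<\beta$ to

$$\sigma_M^2<\beta^2+4\tau^{-2}(1-\tau\beta)\sin^2(\pi/N).$$

**Remark 4.** The simulation of [1] uses $\tau=1$, $N=18$ and

$$\sigma_k=\tfrac14\left[\cos\omega k,\ \sin\omega k,\ \cos(3\omega k+0.1)\right]^\top.$$

This dither is antiperiodic. Over one period, $\sum\|s_k\|\le18\sqrt{3/32}<6$ by the Cauchy–Schwarz inequality. Since $\|s_k\|\le\frac12$ and $\arcsin t\le\pi t/3$ on $[0,\frac12]$, Theorem 2.iii applies. Without the estimator, this agent converges exponentially from all nearby positions. With it, $\gamma_1(\tau v_M)^2=\frac14$, so $\sum d_k^2=\infty$ for every wrong initial estimate.

### B. Moving target

**Theorem 6.** *Let the source be at $q_k=q_0+k\nu$, and let $d_k=\|p_k-q_k\|$. There are constants $c,C>0$, independent of $\nu$, such that the following hold for all sufficiently small $\nu\neq0$.*

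i. *Under the estimator-free law with a stabilizing dither, $\limsup d_k\le C\|\nu\|$ whenever $d_0$ is small enough.*

ii. *Under (2) and (13), $\limsup d_k\ge c\|\nu\|^{1/3}$ for every initial condition.*

*Proof.*

i. Apply Lemma 4 with $a=1$ and $g_k=-\nu$.

ii. Suppose $d_k\le D$ for all large $k$, where $\|\nu\|\le D<\tau v_M/3$. Then $\|\phi_k\|\le3D$ for large $k$, so the saturation is inactive. From (2),

$$\tau\beta\|p_k-\hat q_k\|\le(3+\tau\sigma_M)D.$$

By (13), $\varepsilon_k=O(D^2)$ and $\|\hat q_k-\hat q_{k-1}\|\le KD^3$, where $K$ depends only on the design parameters. Since $\hat q_k-q_k$ is bounded, we must have $\|\nu\|\le KD^3$.

For small $\nu$, the value $D=(\|\nu\|/(2K))^{1/3}$ lies in the permitted range and violates this inequality. Hence $d_k>D$ infinitely often. ∎

## V. CONCLUSION

In discrete time, a distance-scaled dither can bring an agent to the source by itself. Identity (8) yields all locally stabilizing periodic dithers and a sharp amplitude bound for antiperiodic ones. Identity (11) gives global convergence for inscribed dithers of radius at most one, when the input stays within the speed limit.

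The comparison in Section IV concerns the final approach and the bounded-gain estimator (13). Far from the source a bounded gain is nearly flat, so the estimator-free agent may be very slow, and Theorem 3 claims no global rate. Global convergence with a bounded gain and a dither that is not inscribed remains open, as does the effect of measurement noise.
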